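\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\EU}{\mathbf E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{Hard Negatives and the Critical Step Size of Contrastive Learning:\\ Neural- vs Dimensional-Collapse under SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The supervised contrastive loss on $C$ balanced classes is minimized by Neural-Collapse (NC), with or without hard negatives. In experiments, however, random negatives lead to Dimensional-Collapse (DC), while suitably hard negatives lead to NC. We prove this dichotomy for constant-step stochastic gradient descent (SGD) on one unit vector per class, with one negative per step, and we locate the transition. For InfoNCE with random negatives, or with any fixed exponential hardness, a step size above a constant times $1/C$ makes all but a small fraction of the dimensions vanish exponentially fast. This holds from every initialization, including NC itself. Hard negatives of slope $\beta$ raise the critical step size to $\min\{\beta,\sqrt C\}/C$, up to a factor $C^{o(1)}$. Below this value, SGD with an explicit hardening function reaches the NC-geometry, up to vanishing error, from a random initialization in dimension $C-1$. Above it, NC is unstable for every hardening function of that slope with bounded density ratio. The proofs treat the discrete algorithm without a diffusion approximation.
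\end{abstract}

\section{Introduction}
Contrastive learning (CL) trains a representation by attracting similar samples and repelling negative ones. Negatives are often drawn preferentially from samples that are already close to the anchor. This hard-negative sampling is effective in practice \cite{robinson}, but the minimizers of the loss do not explain why. Jiang, Nguyen, Aeron, and Ishwar \cite{jiang} proved that the supervised loss and its hard-negative version are minimized by the same geometry, a simplex Equiangular Tight Frame (ETF). In their experiments, training from a random initialization reached this geometry only with hard negatives. With random negatives, the class means became nearly low-rank. They asked why hard negatives change the outcome and which hardness level is best.

In this paper we answer both questions for SGD on unconstrained class representations. The mechanism is the noise of negative sampling. Each update multiplies the matrix of class vectors by a random matrix. The fluctuations shrink the volume spanned by the vectors, and the dependence of the repulsion on similarity restores it. Hard negatives strengthen the second effect without changing the order of the first.

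\subsection{Main contributions}
Our main results are Theorems~\ref{thm:dc} and~\ref{thm:nc}. They hold for sm%
all step sizes $s$, so that $C$ is large.

Theorem~\ref{thm:dc} shows that SGD causes DC even though NC is the global optimum. At any fixed analytic hardness, all but $\varepsilon C$ dimensions collapse once $s$ exceeds a constant times $1/C$. For a hardening function of slope $\beta$, NC is unstable once $s$ exceeds a constant times $\beta/C$. No hardening function with bounded density ratio prevents DC once $s$ exceeds a constant times $C^{-1/2}$.

Theorem~\ref{thm:nc} is the converse. With a ramp-shaped hardening function of slope $\beta$ in the window $sC\ll\beta\ll\sqrt C$, randomly initialized SGD reaches NC in $O(C^2\log C/(s\beta))$ steps. It stays there for a stretched-exponential time.

Hard negatives therefore enlarge the usable step size by a factor $C^{1/2-o(1)}$, and this exponent is optimal. The best hardness is $\beta=C^{1/2-o(1)}$.

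\section{Related work}
\subsection{Optimal representation geometry}
NC was identified in \cite{papyan}. Its optimality for contrastive losses was proved in \cite{graf,awasthi,jiang}, and imbalanced classes are treated in \cite{nguyen}. These results describe minimizers and do not address whether SGD can find them or remain near them.

\subsection{Dimensional-Collapse and gradient noise}
DC is attributed in \cite{jing} to strong augmentation or to depth, under gradient flow. Neither is present in our model. The idea that SGD noise attracts iterates to low-rank invariant sets is due to \cite{chen,ziyin}. Decay of a determinant under a stochastic gradient flow for linear networks is proved in \cite{varre}. Determinants also serve as potentials for random pairwise orthogonalization \cite{shah}. To our knowledge, no earlier work proves a threshold between NC and DC, or a polynomial gain in step size from hard negatives.

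Our proofs borrow two further ideas. The potential in Sec.~\ref{sec:dc} is a smoothed form of the one that defines radial isotropic position \cite{forster}. Sec.~\ref{sec:nc} adapts the method of random characteristics from random matrix theory \cite{soosten}.

\section{Contrastive Learning Framework}
\subsection{Mathematical model}
\textit{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $|\cdot|_\infty$ is the maximum norm, and $\circ$ is the entrywise product. We write $J=\one\one^\top$ and $\Pi=I-J/C$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order. The symbol $\Delta$ denotes a one-step increment, and $\EE$ is expectation given the current state. The constants $c,K>0$ may change from line to line, and $x\lesssim x'$ means $x\le Kx'$.

We use the supervised model of \cite{jiang} with equiprobable classes, unit-sphere representations, zero within-class variance, and one negative. Class $i$ is represented by a unit vector $z_i\in\RR^d$, and $G=(z_i^\top z_j)$ is the Gram matrix. An anchor from class $i$ and a negative from class $j$ incur the loss $\psi(G_{ij}-1)$. We assume
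\[
c_0\le\psi',\psi''\le1/c_0\quad\text{on }[-2,0].
\]
This covers InfoNCE, $\psi(t)=\log(1+e^t)$, and its versions at any fixed temperature.

The NC-geometry has Gram matrix $G^*=\frac C{C-1}\Pi$, of rank $C-1$. We say that DC occurs if $\lambda_{C-1}(G_t)\to0$.

\subsection{Hard-negative sampling}
A hardening function is a non-decreasing map $\eta:[-1,1]\to[c_1,1]$, where $c_1>0$ is fixed. Random negatives correspond to $\eta\equiv1$.

\begin{definition}[SGD with $\eta$-harder negatives]
At each step, draw a pair $\{i,j\}$ of distinct classes uniformly and accept it with probability $\eta(G_{ij})$. If it is accepted, put $a=s\psi'(G_{ij}-1)$ and update simultaneously
\[
z_i\leftarrow\frac{z_i-az_j}{\|z_i-az_j\|},\qquad z_j\leftarrow\frac{z_j-az_i}{\|z_j-az_i\|}.
\]
Otherwise put $a=0$. The Gram matrix after $t$ steps is $G_t$.
\end{definition}
Given the anchor and acceptance, the negative has exactly the $\eta$-harder distribution of \cite{jiang}. A class collision would leave $z_i$ unchanged, so unsupervised sampling gives the same process up to idle steps. For small $s$ the update is invertible and preserves the rank of $G$.

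The mean and mean-square repulsions are
\[
g(t)=\eta(t)\psi'(t-1),\qquad h(t)=\eta(t)\psi'(t-1)^2 .
\]
We write $g_{ij}=g(G_{ij})$ and $h_{ij}=h(G_{ij})$ for $i\ne j$, and $g_{ii}=h_{ii}=0$.

\begin{definition}[Ramp hardening function]
Let $g_0=c_0/2$, and let $\bar t$ be $t$ clipped to $[-\frac1{2\beta},\frac1{2\beta}]$. Define $\eta_\beta(t)=g_0(1+\beta\bar t)/\psi'(\bar t-1)$.
\end{definition}
For $\beta\ge2/c_0^2$, this function is non-decreasing and $O(\beta)$-Lipschitz, with values in $[c_0^2/4,1]$.

\section{Theoretical results}
\subsection{Large step sizes and Dimensional-Collapse}\label{sec:dc}

\begin{theorem}[SGD destroys NC above a critical step size]\label{thm:dc}
There are constants $c,K>0$ such that the following hold for all $s\le c$, all $d$, and all initializations.
\begin{enumerate}
\item[(i)] Suppose that $g(t)=\sum_nb_nt^n$ with $\sum_n|b_n|<\infty$, and let $0<\varepsilon\le1/2$. If $s\ge K/C$ and $m=\lceil\varepsilon C\rceil$, then for every $t$,
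\begin{equation}\label{eq:dc}
\Pr\Big(\lambda_m(G_t)\le\big(C/\lambda_m(G_0)\big)^Ke^{-cs^2t/C}\Big)\ge1-e^{-cs^4t}.
\end{equation}
\item[(ii)] For any hardening function, if $s\ge K/\sqrt C$, then \eqref{eq:dc} holds with $m=C-\lfloor\sqrt s\,C\rfloor$.
\item[(iii)] If $\eta$ is $\beta$-Lipschitz with $\beta\ge1$ and $s\ge K\beta/C$, then the first $t$ with $\|G_t-G^*\|>1/2$ has expectation at most $KC\log C/s^2$.
\end{enumerate}
The constants depend only on $c_0,c_1$ and, in (i), on $\varepsilon$ and $\sum_n|b_n|$.
\end{theorem}

Part (i) covers InfoNCE with random negatives and with the exponential tilt $\eta(t)=e^{\beta(t-1)}$ for fixed $\beta$. By Borel--Cantelli, (i) and (ii) give almost sure exponential DC. If $\lambda_m(G_0)=0$, it remains zero, so we assume that it is positive.

The proof compares volumes in two different dimensions. A low-dimensional volume is bounded above, and this limits the average repulsion. The permitted repulsion is too weak to sustain the $m$-dimensional volume. Define
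\[
V_m(G)=\sum_{|S|=m}\det G_{SS},\qquad G^u_{ij}=e^{(u_i+u_j)/2}G_{ij}\quad(u\in\RR^C).
\]
Draw an $m$-set $S$ with probability proportional to $\det G^u_{SS}$. Put $\theta_i=\Pr(i\in S)$ and $p_{ij}=\Pr(i,j\in S)$. Then $\theta_i=\partial_{u_i}\log V_m(G^u)$ and $\sum_i\theta_i=m$. Fixed-size determinantal measures are negatively correlated \cite{bbl,anari}:
\begin{equation}\label{eq:neg}
\partial_{u_i}\theta_j=p_{ij}-\theta_i\theta_j\le0\qquad(i\ne j).
\end{equation}

\begin{lemma}[Change of volume]\label{lem:vol}
There is a matrix $0\preceq P\preceq I$, depending on $G^u$ and $m$, with the following property. For a step on $\{i,j\}$, put $r=e^{(u_i-u_j)/2}$ and $R=r+1/r$. The step multiplies $V_m(G^u)$ by a factor $\rho$ with $\rho^{\pm1}\lesssim(1+sR)^2$ and
\begin{align*}
\rho-1&=2aG_{ij}(\theta_i+\theta_j)-2aRP_{ij}+a^2\Gamma_{ij}+O(s^2G_{ij}^2+s^2R^2P_{ij}^2+s^3R^2),\\
\Gamma_{ij}&=r^2(\theta_j-p_{ij})+r^{-2}(\theta_i-p_{ij})-\theta_i-\theta_j-2p_{ij}.
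\end{align*}
\end{lemma}
\begin{proof}
Let $\nu=1-2aG_{ij}+a^2$. The step maps $G^u$ to $BG^uB^\top$, where $B$ is the identity except for the block $\nu^{-1/2}\left(\begin{smallmatrix}1&-ar\\-a/r&1\end{smallmatrix}\right)$. The nonzero block $N$ of $B^\top B-I$ satisfies
\[
\nu N=\begin{pmatrix}2aG_{ij}+a^2(r^{-2}-1)&-aR\\-aR&2aG_{ij}+a^2(r^2-1)\end{pmatrix},\qquad
\det N=\frac{4a^2(G_{ij}-a)^2}{\nu^2}-\frac{a^2R^2}\nu .
\]
By Cauchy--Binet, $\rho$ is the average of $\det(W^\top B^\top BW)$. Here $W$ consists of $m$ orthonormal eigenvectors of $G^u$, weighted by the product of their eigenvalues. Let $P$ be the average of $WW^\top$. Expanding a $2\times2$ determinant gives
\[
\rho=1+N_{ii}\theta_i+N_{jj}\theta_j+2N_{ij}P_{ij}+p_{ij}\det N .
\]
The coefficients $\theta_i,\theta_j,p_{ij}$ are identified by applying the same expansion to diagonal $B$. Substituting $1/\nu=1+2aG_{ij}+O(s^2)$ gives the formula. The two nontrivial eigenvalues of $B^\top B$ are $O((1+sR)^2)$ and have product of order one. Interlacing then bounds $\rho^{\pm1}$.
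\end{proof}

Next define
\[
\bar z=\avg_iz_i,\qquad X=\avg_{i\ne j}G_{ij}^2,\qquad Q=X+\|\bar z\|^2,\qquad\Lambda_i=\avg_{j\ne i}g_{ij}G_{ij}.
\]
Our assumptions give $tg(t)\ge g(0)t+ct^2$. Also $\avg_{j\ne i}G_{ij}=z_i^\top\bar z+O(1/C)$ and $(G^2)_{ii}\le\|G\|\le C\sqrt{X+1/C}$. Hence, for a suitable $K$,
\begin{equation}\label{eq:static}
\Lambda:=\avg_i\Lambda_i+K/C\gtrsim Q,\qquad-\Lambda_i\lesssim\|\bar z\|+1/C,\qquad|\Lambda_i|\lesssim(X+1/C)^{1/4}.
\end{equation}

Let $H=1+\sup_{\|Y\|\le1}\|(g_{ij})\circ Y\|$. In case (i), Schur's inequality $\|G\circ Y\|\le\|Y\|$ gives $H\lesssim1$. In general, Cauchy--Schwarz bounds $\|Y'\circ Y\|$ by $\|Y\|$ times the largest row norm of $Y'$. Thus $H\lesssim\sqrt C$ in case (ii). Applied to $(g_{ij})-g(0)(J-I)$, the same bound gives $H\lesssim\beta$ in case (iii), as long as $\|G\|\le3$.

So in each case $s+H/(sC)$ is as small as we wish. In this subsection, $o(1)$ denotes a quantity that tends to zero with it, for fixed $y$ below.

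The volume $V_m$ responds to $\Lambda_i$ with weight $\theta_i$, and these weights may be very uneven. We equalize them by averaging over rescalings. Fix $y\le1/4$ such that $\ell=yC$ is an integer. Put $\tau=y^2$, $\mu=s^{7/8}$, and
\[
U(u)=\log V_\ell(G^u)-y\sum_iu_i+\mu\sum_i\cosh u_i,\qquad\Phi(G)=-\tau\log\int_{\RR^C}e^{-U(u)/\tau}du .
\]
Since $|\theta_i-y|\le1$, the first two terms of $U$ differ from $\log V_\ell(G)$ by at most $\sum_i|u_i|$. Integrating one coordinate at a time gives
\begin{equation}\label{eq:range}
|\Phi(G)-\log V_\ell(G)|\lesssim C\log C .
\end{equation}

\begin{lemma}[Drift of the rescaled volume]\label{lem:phi}
We have $|\Delta\Phi|\lesssim1$ and $\EE\Delta\Phi\ge3ys\Lambda-K_1y^2s^2$, where $K_1$ does not depend on $y$.
\end{lemma}
\begin{proof}
Implicit constants may depend on $y$. Let $\EU$ denote expectation under the density proportional to $e^{-U/\tau}$. Integration by parts gives
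\begin{equation}\label{eq:ibp}
\EU[\chi(\theta_i-y+\mu\sinh u_i)]=\tau\EU[\partial_{u_i}\chi].
\end{equation}
In particular, $\EU\theta_i=y-\mu\EU\sinh u_i$. Put $w=\avg_i\cosh u_i$, $w'=\avg_i\sinh u_i$, and $A=\avg_{i\ne j}\EU R^2\ge4$.

\textit{Moments.} Summing \eqref{eq:ibp} over $i$ with $\chi=w'$ gives $\mu C\,\EU w'^2=\tau\EU w$. Therefore $A\ge2\EU(w^2-w'^2)\ge\EU w^2$.

Let $\chi=e^{pu_i+qu_j}$ with bounded $p,q$. Applying \eqref{eq:ibp} to $\chi\sinh u_i$ gives $\mu\EU[\chi\cosh^2u_i]\lesssim\EU[\chi\cosh u_i]$. By Cauchy--Schwarz, $\mu\EU[\chi\cosh u_i]\lesssim\EU\chi$. It follows that, for each fixed integer $q\ge3$,
\begin{equation}\label{eq:mom}
\EU(sR)^q\lesssim(s/\mu)s^2\,\EU R^2,\qquad\avg_{i\ne j}\EU[R^2P_{ij}^2]\lesssim\frac{\avg_i\EU\cosh^2u_i}C\lesssim\frac A{\mu C}.
\end{equation}
The second bound uses $R^2\lesssim\cosh^2u_i+\cosh^2u_j$ and $\sum_jP_{ij}^2\le1$. Similarly $\EU(sR)^q\lesssim1$. Since $\Delta\Phi=-\tau\log\EU\rho^{-1/\tau}$, Lemma~\ref{lem:vol} and Jensen's inequality give $|\Delta\Phi|\lesssim1$.

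\textit{The noise term.} Use \eqref{eq:ibp} with $\chi=r^2$, $r^2\theta_j$, and $\theta_j$, together with \eqref{eq:neg}:
\begin{align*}
\EU[r^2\theta_j]&\ge(y-\tau)\EU r^2-\mu\EU\cosh u_i,\\
\EU[r^2p_{ij}]&\le(y+\tau)\EU[r^2\theta_j]+\mu\EU\cosh u_j,\\
\EU p_{ij}&\le y\EU\theta_j+\mu\EU\cosh u_i .
\end{align*}
Since $(1-y-\tau)(y-\tau)\ge y(1-2y)$, these bounds and their symmetric versions yield
\begin{equation}\label{eq:gain}
\EU\Gamma_{ij}\ge\tfrac y2\EU(R^2-4)-6y^2-O(\mu\EU[\cosh u_i+\cosh u_j]).
\end{equation}

\textit{The first-order terms.} By \eqref{eq:static},
\[
\mu\max_i|\Lambda_i|\,\EU w\lesssim\mu(X+s)^{1/4}\sqrt A\lesssim s^{1/8}(X+sA).
\]
Thus $\avg_i\Lambda_i\EU\theta_i=y\Lambda+o(1)(X+sA)$. Applying the definition of $H$ to the vectors $(e^{u_i/2})$ and $(e^{-u_i/2})$ gives $|\avg_{i\ne j}g_{ij}RP_{ij}|\lesssim Hw/C$. The $\EU$-expectation of this bound is $o(1)sA$.

\textit{Conclusion.} We have
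\begin{align*}
\EE\Delta\Phi&\ge\EE\,\EU[\tau(1-\rho^{-1/\tau})]\\
&\ge\EE\,\EU[\rho-1-K(\rho-1)^2(1+sR)^K]\\
&\ge s\big[4y\Lambda+cys(A-4)-K'y^2s-o(1)(X+sA)\big],
\end{align*}
where $K'$ does not depend on $y$. The first step is $-\log x\ge1-x$. The second is Taylor's theorem with the lower bound on $\rho$. The third uses Lemma~\ref{lem:vol}, \eqref{eq:mom}, \eqref{eq:gain}, and $(\rho-1)^2\lesssim s^2G_{ij}^2+s^2R^2P_{ij}^2+s^4R^4$. Since $X\lesssim\Lambda$, the last term is absorbed by the others.
\end{proof}

\begin{lemma}[Drift of the mean]\label{lem:mean}
In case (i), the function $\Xi=C\sqrt{\|\bar z\|^2+s/C}$ satisfies $|\Delta\Xi|\lesssim s$ and $\EE\Delta\Xi\le-cs\|\bar z\|+KsQ+o(1)s^2$.
\end{lemma}
\begin{proof}
We have $\Delta\bar z=((1-a)\nu^{-1/2}-1)(z_i+z_j)/C$. Expanding in $s$ and $G_{ij}$,
\[
\EE\Delta\bar z=-\frac{2s}C\avg_{i\ne j}\big(k_0+k_1G_{ij}+O(G_{ij}^2+s^2)\big)z_i,
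\]
with constants $k_0=g(0)+O(s)$ and $k_1=g'(0)-g(0)$. The $k_1$ term of the average has norm $O(\|G\|\|\bar z\|/C+1/C)=O(Q+1/C)$. So the average equals $k_0\bar z+O(Q+1/C+s^2)$. Now use $\|\nabla\Xi\|\le C$ and $\bar z^\top\nabla\Xi\ge C(\|\bar z\|-\sqrt{s/C})$. The Hessian of $\Xi$ has norm at most $C\sqrt{C/s}$, so the second-order term is $O(s\sqrt{s/C})=o(1)s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dc}]
Put $\varepsilon=1/2$ in (ii) and (iii), and $m=C-1$ in (iii). Apply Lemma~\ref{lem:vol} with $u=0$, so that $\Gamma_{ij}=-4p_{ij}$. Then
\begin{align*}
\EE\Delta\log V_m&\le4s\avg_i\theta_i\Lambda_i-4s^2\avg_{i\ne j}h_{ij}p_{ij}+O(s^2X)+o(1)s^2\\
&\le Ks\big(\Lambda+(1-m/C)\|\bar z\|\big)-c_2s^2 .
\end{align*}
The second step uses \eqref{eq:static} and $\avg_{i\ne j}p_{ij}=\frac{m(m-1)}{C(C-1)}\ge\varepsilon^2/2$.

We now remove the term in $\bar z$. In (iii) it is $o(1)s^2$. In (ii) it is at most $c_2s^2/4+K'sQ$. In (i) it is cancelled by adding a multiple of $\Xi$, by Lemma~\ref{lem:mean}. Hence there are $K_2,K_3$, independent of $y$, such that
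\[
\EE\Delta(\log V_m+K_3\Xi)\le K_2s\Lambda-c_2s^2/2,
\]
where $K_3=0$ in (ii) and (iii). Choose $y<\varepsilon$ to be a sufficiently small constant. By Lemma~\ref{lem:phi},
\[
\Psi=\log V_m+K_3\Xi-\frac{K_2}{3y}\Phi
\]
has increments $O(1)$ and drift at most $-c_2s^2/4$.

In (i) and (ii), Azuma's inequality gives $\Psi_t\le\Psi_0-c_2s^2t/8$ with probability at least $1-e^{-cs^4t}$. Combine this with \eqref{eq:range} and the bounds $V_\ell(G_t)\le2^C$, $V_m(G_0)\le2^C$, $V_\ell(G_0)\ge\lambda_m(G_0)^\ell$, and $V_m(G_t)\ge\lambda_m(G_t)^m$. This proves \eqref{eq:dc}.

In (iii), $|\Psi|\lesssim C\log C$ up to and including the exit time, unless that time is zero. Optional stopping gives the claim.
\end{proof}

\subsection{Hard negatives and Neural-Collapse}\label{sec:nc}
By \emph{random initialization} we mean $d=C-1$ and $z_i=(x_i-\bar x)/\|x_i-\bar x\|$. Here the $x_i$ are independent $N(0,I/d)$ vectors and $\bar x$ is their mean.

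\begin{theorem}[Hard negatives restore NC]\label{thm:nc}
Fix $0<\gamma<1/4$. Use $\eta=\eta_\beta$ and random initialization, with
\[
C^\gamma\le\beta\le C^{1/2-\gamma},\qquad s\le\beta/C^{1+\gamma}.
\]
With probability tending to one as $C\to\infty$,
\[
\|G_t-G^*\|\le C^{-\gamma/8}\qquad\text{for all $t$ with}\qquad\frac{10\,C^2\log C}{g_0s\beta}\le t\le\exp(C^{\gamma/4}).
\]
\end{theorem}

The ramp supplies its strong restoring force only while $|G_{ij}|\le1/(2\beta)$. The proof must therefore control every entry of $G_t$. We do this through rational functions of $G_t$ that are nearly conserved.

We use the matrix Freedman inequality \cite{tropp}. Consider a martingale of symmetric $N\times N$ matrices started at zero, with increments of norm at most $b$ and predictable quadratic variation of norm at most $v$. Its norm exceeds $x$ with probability at most $2N\exp(-x^2/(2v+2bx/3))$.

\begin{proof}
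Put
\[
\xi=C^{-\gamma/4},\qquad\kappa=\frac\beta{sC}\ge C^\gamma,\qquad\delta=\frac{2g_0s\beta}{C(C-1)},\qquad L=20\log C .
\]
Note that $s^2/C\asymp\delta/\kappa$ and $s\le1/(\kappa\beta)$. Define the seminorm
\[
|Y|_*=\min_{c\in\RR}\max_{k,l}|(Y-cI)_{kl}|\le\|Y\|.
\]
Let $v=G\one$ and $\zeta=|(G-I)^2|_*+|v|_\infty/\beta$. Call $G$ \emph{regular} if $\|G\|\le6$, $|G|_*\le1/(2\beta)$, and $|v|_\infty\le2\log C$. Matrix error terms are in operator norm.

\medskip\textit{Step 1: one update.} Let $G$ be regular. Put $\sigma=e_ie_j^\top+e_je_i^\top$ and $\iota=e_ie_i^\top+e_je_j^\top$. The update is $G\mapsto(I+F)G(I+F)$, where $F$ is symmetric, is supported on the block $\{i,j\}$, and satisfies
\[
F=-a\sigma+(aG_{ij}-a^2/2)\iota+O(s^2/\beta).
\]
For $i\ne j$ we have $g_{ij}=g_0(1+\beta G_{ij})$ and $h_{ij}=\psi'(-1)g_{ij}+O(1/\beta)$. Hence $\sum_jh_{ij}=h(0)C+O(C/\beta)$. Also $(G^2)_{ii}=1+((G-I)^2)_{ii}$. Averaging over pairs gives
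\begin{equation}\label{eq:EF}
\EE F=-\delta\big(J/\beta+G-bI+\Theta\big),\qquad\|\Theta\|\lesssim\zeta+\frac1{\kappa\beta},
\end{equation}
where $b=\tr(G^2)/C+O(1/\kappa)\in[1/2,7]$ and $\Theta$ is symmetric.

We have $\sigma Y\sigma=Y_{jj}e_ie_i^\top+Y_{ii}e_je_j^\top+Y_{ij}\sigma$ for symmetric $Y$. So if $\|Y\|\lesssim1$, then
\begin{equation}\label{eq:FYF}
\EE[FYF]=\frac\delta\kappa\big(c_YI+O(|Y|_*+1/\beta)\big),\qquad|c_Y|\lesssim1 .
\end{equation}
Here and below we use that a matrix of norm at most $x$ supported on the random block has expectation of norm at most $2x/C$.

\medskip\textit{Step 2: characteristics.} From a starting time $t_0$, let
\[
\alpha_{t+1}=(1+2\delta b_t)\alpha_t,\qquad\alpha'_{t+1}=\alpha'_t-2\delta\alpha_t,\qquad M_t=G_t(\alpha_tI+\alpha'_tG_t)^{-1}.
\]
Put $x^{(n)}=M^n\one$ and $S_n=\max_{k\le n}|M^k|_*$. All powers $n$ are bounded in terms of $\gamma$. Call a state \emph{admissible} if $G$ is regular, $C^{-600}\le\alpha\le2$, $|\alpha'|\le3$, $\|M\|\le8$, and $\|x^{(1)}\|^2\le2\beta$.

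With $B=I+F$, the changes of $G$ and of $(\alpha,\alpha')$ act respectively by
\begin{equation}\label{eq:mob}
M\mapsto BM\big(I+\alpha'(B^2-I)M\big)^{-1}B,\qquad M\mapsto M\big(I+2\delta b(I-\alpha'M)-2\delta\alpha M\big)^{-1}.
\end{equation}
For invertible $G$, this follows from $M^{-1}=\alpha G^{-1}+\alpha'I$. The general case follows by continuity.

Expand \eqref{eq:mob} at an admissible state. The term linear in $F$ is $(I-\alpha'M)FM$ plus its transpose. Since $(I-\alpha'M)G=\alpha M$, the contribution of $G-bI$ in \eqref{eq:EF} cancels the first-order change in $(\alpha,\alpha')$.

In the expansion of $M^n$, the terms quadratic in $F$ are bounded multiples of $M^pFM^qFM^{p'}$ with $p+q+p'\le n+2$. We apply \eqref{eq:FYF} to them. The remaining terms have expectation $O(s^3/C+\delta s)$. Therefore
\begin{equation}\label{eq:drift}
\EE\Delta(M^n)=-\frac\delta\beta\Big(JM^n+M^nJ+\sum_{p,q=1}^nc_{pq}x^{(p)}x^{(q)\top}\Big)+\sum_{k<n}M^kYM^{n-1-k}+N_n .
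\end{equation}
Here $|c_{pq}|\lesssim1$, the matrix $Y$ does not depend on $n$, and
\[
\|Y\|\lesssim\delta\|\Theta\|,\qquad\|N_n\|\lesssim\delta/\kappa,\qquad|N_n|_*\lesssim(\delta/\kappa)(S_{n+2}+1/\beta).
\]
Multiplying \eqref{eq:drift} by $\one$ gives, with an error in Euclidean norm,
\begin{equation}\label{eq:x}
\EE\Delta x^{(n)}=-\frac{\delta C}\beta\Big((I+J/C)x^{(n)}+O(\beta/\sqrt C)\Big).
\end{equation}
The $k$th power of $D=I-\frac{\delta C}\beta(I+J/C)$ has norm at most $3e^{-k\delta C/\beta}$ on both $\ell^2$ and $\ell^\infty$.

\medskip\textit{Step 3: fluctuations.} The random part of $\Delta(M^n)$ consists of three kinds of terms. These are bounded multiples of $aM^p\sigma M^q$, terms $M^pF'M^q$ with $F'=O(s/\beta)$ supported on the block, and a remainder $O(\delta s)$. For unit vectors $f,f'$,
\[
\EE(af^\top\sigma f')^2\lesssim s^2/C^2,\qquad\EE(f^\top F'f')^2\lesssim s^2/(\beta^2C).
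\]
For the coordinates of $x^{(n)}$, we also use $\|M^q\one\|\lesssim\sqrt C$ and $|M^q\one|_\infty\lesssim\sqrt\beta$. Each coordinate then has one-step variance $O(s^2/C)$.

Stop when admissibility fails, and sum the centered increments over at most $2L/\delta$ steps. Up to constants, we obtain the first two columns of bounds below.
\begin{center}
\begin{tabular}{l|c|c|c}
Sum of centered increments of & Increment & Variance & Threshold\\\hline
$M$, in operator norm & $s$ & $L/\kappa$ & $\xi$\\
an entry of $M^n$ & $s$ & $L/(\kappa\beta^2)$ & $\xi/\beta$\\
a coordinate of $x^{(n)}$, weighted by powers of $D$ & $s\sqrt\beta$ & $s$ & $\xi\sqrt{\beta/C}$
\end{tabular}
\end{center}
By Freedman's inequality, each threshold is exceeded with probability at most $\exp(-C^{\gamma/3})$.

Take a union bound over all starting and ending times up to $\exp(C^{\gamma/4})$. Include all initial pairs $(\alpha_{t_0},\alpha'_{t_0})$ in a net of mesh $\exp(-2C^{\gamma/4})$. Along admissible paths, the sums are Lipschitz in the initial pair, with constant $C^{O(1)}$ times the number of steps. So, with probability tending to one, twice the thresholds bound the sums for \emph{every} characteristic that is admissible with a fixed relative margin. We may therefore choose the characteristic after seeing the trajectory.

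\medskip\textit{Step 4: initialization.} Let $W$ be the Gram matrix of the vectors $x_i-\bar x$. It is a square Wishart matrix on $\one^\perp$. With probability tending to one, $\|W\|\le5$ and $\lambda_{C-1}(W)\ge C^{-3}$. Its spectral distribution converges to a law with no atom at zero \cite{bai,edelman}. By chi-square concentration, $G_0=B_0WB_0$ with $B_0$ diagonal and $\|B_0-I\|\lesssim\sqrt{\log C/C}$.

Consider $C^{-600}\le\alpha\le1$ and $(1-\alpha)/7\le\alpha'\le2$. Put $f(\lambda)=\lambda/(\alpha+\alpha'\lambda)$, so that $0\le f\le7$ on $[0,7]$. Given the eigenvalues of $W$, each entry of $f(W)^n$ is an $O(1)$-Lipschitz function of a Haar rotation of $\one^\perp$. Such a function deviates from its mean by $x$ with probability at most $2e^{-cCx^2}$ \cite{meckes}. The mean matrix is a multiple of $\Pi$.

Use a net as in Step 3, and use \eqref{eq:mob} to pass from $W$ to $G_0$. Uniformly in $(\alpha,\alpha')$, we get
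\begin{equation}\label{eq:init}
S_n(0)\lesssim\xi/\beta,\qquad\|x^{(n)}_0\|\lesssim\sqrt{\log C}.
\end{equation}
The second bound holds because $M_0B_0^{-1}\one=0$. The rest of the proof is deterministic.

\medskip\textit{Step 5: induction.} We prove the following for all $t\le\exp(C^{\gamma/4})$.
\begin{enumerate}
\item[(a)] $G_t$ is regular and $\beta\zeta_t\le\sqrt\xi+e^{-\delta Ct/\beta}\log C$.
\item[(b)] If $\delta t\ge L$, then $\|G_t-G^*\|\le\sqrt\xi$ and $\|v_t\|^2\le\xi\beta$.
\end{enumerate}
Statement (b) is the theorem. At $t=0$, (a) follows from Step 4. Assume both statements for $t<T$.

Let $t_0=0$ if $\delta T\le2L$, and $t_0=T-\lfloor L/\delta\rfloor$ otherwise. Choose the characteristic with $(\alpha_T,\alpha'_T)=(1,0)$, so that $M_T=G_T$. Since $b_t\in[1/2,7]$,
\[
C^{-560}\le\alpha_t\le e^{-\delta(T-t)/2},\qquad(1-\alpha_t)/7\le\alpha'_t\le2,\qquad\|M_t\|\le7 .
\]

\emph{The start of the window.} Suppose that $\delta T\ge L$. Then $\alpha_{t_0}\lesssim C^{-10}$, and the $C-1$ nonzero eigenvalues of $G_{t_0}$ are $\gtrsim C^{-3}$. If $o$ is the unit null vector of $G_{t_0}$, then
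\begin{equation}\label{eq:proj}
M_{t_0}=(I-oo^\top)/\alpha'_{t_0}+O(C^{-7}).
\end{equation}
By (b) when $t_0>0$, and by Step 4 when $t_0=0$, we have $\|(I-oo^\top)\one\|\lesssim\sqrt{\xi\beta}$. Thus $\|o-\one/\sqrt C\|\lesssim\sqrt{\beta/C}$ for a suitable sign of $o$. The entries of $oo^\top$ are then $O(\beta/C)$. Together with \eqref{eq:init}, this shows for every $T$ that
\[
S_n(t_0)\lesssim\xi/\beta,\qquad\|x^{(n)}_{t_0}\|\lesssim\sqrt{\xi\beta}.
\]

\emph{Propagation.} Put $E_t=\|x^{(1)}_{t_0}\|e^{-\delta C(t-t_0)/\beta}$. Equation \eqref{eq:x} and Step 3 give
\begin{equation}\label{eq:xb}
\|x^{(n)}_t\|\lesssim E_t+\xi\sqrt\beta,\qquad|x^{(n)}_t|_\infty\lesssim E_t+\xi .
\end{equation}
In particular $\|x_t^{(1)}\|^2\le\beta$, so by induction on $t$ admissibility persists for all $t<T$.

Let $I_T=\delta\sum_{t_0\le t<T}\zeta_t$. By (a), $I_T\lesssim L\sqrt\xi/\beta$. Now sum \eqref{eq:drift} over the window. By \eqref{eq:xb}, its first term contributes $O(L\xi/\beta)$ to each entry. After multiplication by $\Pi$ on both sides, that term contributes $O(L\xi)$ in operator norm. Also $\|M-\Pi M\Pi\|\lesssim\sqrt{\beta/C}$. Hence, throughout the window,
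\begin{equation}\label{eq:cons}
\|M_t-M_{t_0}\|\lesssim L\xi,\qquad\max_tS_n(t)\lesssim\frac{L\xi}\beta+I_T+\frac L\kappa\max_tS_{n+2}(t).
\end{equation}
Iterate the second bound $\lceil2/\gamma\rceil$ times and finish with $S_n\lesssim1$. This gives $\max_tS_4(t)\lesssim L\xi/\beta+I_T$. In particular, $|G_T|_*\le1/(2\beta)$.

For $(M-I)^2$, the terms of \eqref{eq:drift} containing $Y$ combine to $(M-I)Y+Y(M-I)$. Let $\omega_T=L/\kappa+\max_{t,i}\|(M_t-I)e_i\|$. Summing once more and using \eqref{eq:xb},
\begin{equation}\label{eq:volt}
\zeta_T\lesssim\frac{L\xi+e^{-\delta CT/\beta}\sqrt{\log C}}\beta+\omega_TI_T .
\end{equation}

\emph{The spectrum.} Since $\tr M_T=C$, \eqref{eq:cons} gives $\tr M_{t_0}/C=1+O(L\xi)$.

If $\delta T\ge L$, then \eqref{eq:proj} forces $\alpha'_{t_0}=1+O(L\xi)$. Hence $M_t=\Pi+O(L\xi)$ throughout the window. With \eqref{eq:xb}, this proves (b) at $T$. It also gives $\|G_T\|\le6$ and $\omega_T\lesssim L\xi$.

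If $\delta T<L$, write $M_0=f(G_0)$. As $f(\lambda)/\lambda$ is non-increasing and $\tr G_0=C$, we have $\|M_0\|\le\|G_0\|\tr M_0/C$. So $\|G_T\|\le6$ and $\omega_T\lesssim1$.

Moreover, $\omega_T\to0$ as $\min\{C,\delta T\}\to\infty$. Indeed $\alpha_0\to0$, so all but a vanishing fraction of the eigenvalues of $M_0$ approach $1/\alpha'_0$. The eigenvalues are bounded and their mean tends to one. Thus $\tr(M_0-I)^2/C\to0$. By \eqref{eq:init} and \eqref{eq:cons}, the row norms of $M_t-I$ tend to zero.

\emph{Closing the induction.} If $\delta T>2L$, the last term of \eqref{eq:volt} is $O(L^2\xi^{3/2}/\beta)$. If $\delta T\le2L$, then \eqref{eq:volt} also holds at all earlier times, with the same $t_0=0$. The preceding paragraph gives $\delta\sum_{t\le T}\omega_t=o(\log C)$. The discrete Gronwall inequality then gives $I_T\le C^{o(1)}\xi/\beta$. In both cases, \eqref{eq:volt} implies the bound on $\zeta_T$ in (a). That bound also gives $|v_T|_\infty\le2\log C$, so $G_T$ is regular.
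\end{proof}

\section{Achievability of global optima}
The two theorems separate random and hard negatives at the same loss, initialization, step size, and training time.

\begin{corollary}
Use InfoNCE, random initialization, and $s=C^{-x}$ with $1/2<x<1$. Fix $\varepsilon>0$ and $1-x<x'<1/2$. There is $c>0$ such that, with probability tending to one, the following hold for all $C^5\le t\le\exp(C^c)$.
\begin{enumerate}
\item[(i)] With random negatives, $\lambda_{\lceil\varepsilon C\rceil}(G_t)\le e^{-C}$.
\item[(ii)] With ramp hardness $\beta=C^{x'}$, $\|G_t-G^*\|\le C^{-c}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), sum the failure probabilities in \eqref{eq:dc} over $t\ge C^5$ and use $\lambda_{C-1}(G_0)\gtrsim C^{-3}$. For (ii), apply Theorem~\ref{thm:nc} with small $\gamma$.
\end{proof}

The required hardness $\beta\approx sC$ grows with the number of classes and with the noise level. This agrees qualitatively with \cite{jiang}, where more classes and smaller batches needed harder negatives. Those experiments use Adam and a deep network, so other causes of DC may also contribute.

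\section{Conclusion and open questions}
For SGD on unconstrained class representations, the outcome depends on the ratio $\beta/(sC)$. Up to a factor $C^{o(1)}$, the largest step size at which hardening functions of slope at most $\beta$ can sustain NC is $\min\{\beta,\sqrt C\}/C$.

Several questions remain open. Theorem~\ref{thm:nc} uses the exact linearity of the ramp, and we have not proved it for exponential tilting with growing $\beta$. Theorem~\ref{thm:dc} assumes a bounded density ratio, which excludes always choosing the globally hardest negative. We also leave open the sharp constants and the extensions to several negatives per step, within-class variability, and deep encoders.

\end{document}
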